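# COUPLING TAIL INDICES FOR THE CONTINUOUS-TIME LIMIT OF ANNEALED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Annealed Denoising Lévy Probabilistic Model (A-DLPM) accumulates stable increments whose tail index changes with time. Its residual converges in the $J_1$ Skorokhod topology to an Ornstein–Uhlenbeck integral driven by an additive process. The existing proof uses a general functional limit theorem, two auxiliary processes, and two continuity arguments on path space. We give an elementary proof by coupling, which needs no tightness criterion and no Lévy measure. On each grid interval, we write the discrete and continuous increments as random multiples of the same stable vector. One exponential moment shows that the two multipliers are close, and Lévy's maximal inequality controls the accumulated error. The argument proves the full theorem, in every dimension, on arbitrary partitions, and with the Gaussian index allowed. It also bounds the coupling error on a grid of mesh $h$ by $O_{\mathbb P}(\sqrt{h\log(1/h)})$.

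## 1 INTRODUCTION

Stable-noise diffusion models perturb data with heavy-tailed increments (Yoon et al., 2023; Shariatian et al., 2025). In A-DLPM, the tail index of these increments follows a schedule (Anonymous, 2026). That paper proves three theorems about the accumulated noise, called the residual. Its Theorems 1 and 2 describe the law at a single time and follow from short calculations. Its Theorem 13, the functional limit, identifies the limit of the entire path and carries most of the mathematical work. We give a simpler proof of this theorem.

The difficulty is that the two processes have different kinds of increments. A discrete step has one tail index, whereas the limit mixes all the indices visited during that step. Their jumps cannot always be matched, because index 2 has no jumps and every smaller index has infinitely many.

We compare both increments with the *largest* index $b$ visited during the step. Each has the form $A^{1/b}S$, where $S$ is $b$-stable and $A$ is a nonnegative scalar. The scalar is built from positive stable variables with indices close to 1, and a positive stable variable of index 1 is constant. Thus $A$ is nearly deterministic, and sharing $S$ makes the two increments nearly equal. The discrete residual then stays close to the limit process sampled on the grid, and that sampled process converges path by path.

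This paper makes two contributions.

- **A coupling of nearby tail indices.** An explicit inequality for two mixed-power laws, derived from a Laplace transform and Bernoulli's inequality, in which index 2 needs no separate treatment.
- **A direct proof of the functional limit.** Every assertion of the original theorem under its original hypotheses, together with an error rate on the grid.

## 2 RELATED WORK

**Diffusion with a variable tail index.** The theorem proved here is due to Anonymous (2026). Their proof constructs the driving process from its Lévy–Khintchine characteristics and embeds the discrete recursion in an auxiliary SDE. Convergence of the auxiliary driver comes from Jacod & Shiryaev (2003, Corollary VII.4.43). It is transferred to the residual by proving $J_1$ continuity of the solution map, matching laws on the grid, and applying a composition theorem (Whitt, 2002, Theorem 13.2.2). We keep their integrating factor and their calculation of the signal drift, and replace the convergence argument. Jiao et al. (2026) also vary the tail index, but prescribe stable marginals directly.

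**Multistable limit theorems.** The driver is an isotropic version of the multistable Lévy motion of Falconer & Liu (2012), who construct it from a continuity theorem and Kolmogorov consistency, as we do. Fan & Lévy Véhel (2015, Theorem 2.1) prove a functional limit for scalar sums on dyadic grids, using finite-dimensional convergence and Billingsley's tightness criterion. One could adapt their argument to A-DLPM, or apply the Jacod–Shiryaev theorem directly after rescaling the recursion. Both routes rest on the theory of compactness in Skorokhod space, which the present proof does not use.

**Limit theorems by coupling.** Proving a limit theorem by coupling summands is an established method. Simons & Stout (1978) use quantile couplings for stable limits. Fournier (2011) couples exact and approximate Lévy increments on each grid interval, relying on a Wasserstein bound in the central limit theorem. González Cázares et al. (2024) couple Poisson jump measures. Lowering a stable index by a random multiplier is also classical (Samorodnitsky & Taqqu, 1994, Proposition 1.3.1; see Korolev & Zeifman, 2019, for vectors). Our addition is to apply this representation at the local maximum of the schedule and to estimate the resulting coupling.

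## 3 COUPLING WITH A VARIABLE TAIL INDEX

### 3.1 A common stable vector

For $0<b\le2$, let $\mathcal S_b$ be the law on $\mathbb R^d$ with characteristic function $e^{-\|u\|^b}$. For a finite measure $\mu$ on $(0,2]$, define the *mixed-power law* $\mathcal M(\mu)$ by

$$\zeta\sim\mathcal M(\mu)\iff \mathbb Ee^{i\langle u,\zeta\rangle}=e^{-\Psi_\mu(\|u\|)},\qquad \Psi_\mu(r):=\int r^a\,\mu(\mathrm da).$$

We call $\mu$ its *index measure*. The next lemma, taken with $b=2$, shows in particular that this law exists.

**Lemma 1** (Scale representation)**.** *Let $0<b\le2$ and let $\mu$ be a finite measure on $(0,b]$. There is a random variable $A\ge0$ such that*

$$\mathbb Ee^{-\lambda A}=\exp\Big\{-\int\lambda^{a/b}\,\mu(\mathrm da)\Big\},\qquad\lambda\ge0.\tag{1}$$

*If $S\sim\mathcal S_b$ is independent of $A$, then $A^{1/b}S\sim\mathcal M(\mu)$.*

### 3.2 The coupling inequality

When $\mu$ is concentrated near $b$, the right side of Eq. (1) is close to $e^{-\lambda m}$, where $m$ is the mass of $\mu$. Two such measures with similar masses therefore have similar scales.

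**Proposition 2** (Coupling of nearby indices)**.** *Let $1\le b\le2$ and $0\le\varepsilon<b$. Let $\mu,\mu'$ be finite measures on $[b-\varepsilon,b]$ with masses $m,m'$. There is a coupling of $\zeta\sim\mathcal M(\mu)$ and $\zeta'\sim\mathcal M(\mu')$ for which the characteristic function $\varphi$ of $\zeta-\zeta'$ takes values in $[0,1]$ and satisfies*

$$1-\varphi(u)\le(1+\|u\|^2)\Big(|m-m'|+\frac4\lambda\,e^{\max(m,m')\,\varepsilon\lambda\log\lambda}\Big)\tag{2}$$

*for all $u\in\mathbb R^d$ and $\lambda\ge1$.*

Both statements are proved in Appendix A.

## 4 WHY DOES THE DISCRETE RESIDUAL CONVERGE?

We work under the hypotheses of Anonymous (2026, Assumption 10).

**Assumption 3** (Schedules)**.** The functions $q:[0,T]\to[0,1]$ and $\alpha:[0,T]\to(1,2]$ are $C^1$, and $q(0)=1$. On $[0,T)$, we have $q>0$ and $\beta:=-q'/q\ge0$.

Put $\mathcal T:=\{t\in[0,T]:q(t)>0\}$. This is $[0,T]$ if $q(T)>0$ and $[0,T)$ otherwise, and $\beta$ is continuous on it. Let $L$ be a càdlàg process on $\mathcal T$ with $L_0=0$ and independent increments satisfying

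$$\mathbb Ee^{i\langle u,L_t-L_s\rangle}=\exp\Big\{-\int_s^t\beta(r)\|u\|^{\alpha(r)}\mathrm dr\Big\}.\tag{3}$$

The continuous residual is

$$Y_t:=\int_0^tK(s,t)\,\mathrm dL_s,\qquad K(s,t):=e^{-\int_s^t\kappa(r)\mathrm dr},\qquad\kappa:=\beta/\alpha.$$

Fix $\tau\in\mathcal T$ with $\tau>0$. For each $n$, take a partition $0=t_0<\dots<t_N=\tau$ whose mesh $h$ tends to zero as $n\to\infty$. We suppress $n$ in the grid quantities and write

$$\alpha_k:=\alpha(t_k),\qquad\gamma_k:=\Big(\frac{q(t_k)}{q(t_{k-1})}\Big)^{1/\alpha_k},\qquad\sigma_k:=\Big(1-\frac{q(t_k)}{q(t_{k-1})}\Big)^{1/\alpha_k}.$$

Let $\xi_1,\dots,\xi_N$ be independent, with characteristic functions $\exp\{-\sigma_k^{\alpha_k}\|u\|^{\alpha_k}\}$. The discrete residual is

$$Y^{(n)}_0:=0,\qquad Y^{(n)}_{t_k}:=\gamma_kY^{(n)}_{t_{k-1}}+\xi_k,\qquad Y^{(n)}_t:=Y^{(n)}_{\rho_n(t)},$$

where $\rho_n(t)$ is the last grid point in $[0,t]$.

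**Theorem 4** (Functional limit)**.** *Under Assumption 3, the processes $L$ and $Y$ exist, and the following hold for every such $\tau$ and sequence of partitions.*

*(i) $Y^{(n)}\Rightarrow Y$ in $(D([0,\tau];\mathbb R^d),J_1)$, and all finite-dimensional distributions converge.*

*(ii) For $t\in\mathcal T$, the characteristic exponent of $Y_t$ at radius $r\ge0$ is $\int_0^t\beta(s)K(s,t)^{\alpha(s)}r^{\alpha(s)}\mathrm ds$.*

*(iii) The state $X_t:=q(t)^{1/\alpha(t)}X_0+Y_t$ satisfies*

$$\mathrm dX_t=-\kappa(t)X_{t-}\,\mathrm dt-q(t)^{1/\alpha(t)}\frac{\alpha'(t)}{\alpha(t)^2}\log q(t)\,X_0\,\mathrm dt+\mathrm dL_t.$$

*(iv) The grid values of $Y^{(n)}$ and $Y$ can be coupled so that*

$$\max_{k\le N}\|Y^{(n)}_{t_k}-Y_{t_k}\|=O_{\mathbb P}\big(\sqrt{h\log(1/h)}\big).$$

Parts (i)–(iii) are Theorem 13 of Anonymous (2026), including its endpoint case $\tau=T$. Part (iv) is the additional estimate from which we deduce (i).

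The orders of magnitude are easiest to see on a uniform grid. An integrating factor turns both residuals into sums of independent mixed-power vectors. On one interval, the two index measures have mass $O(h)$, lie in a window of width $O(h)$, and differ in mass by $O(h^2)$. Choosing $1/\lambda=h^2\log(1/h)$ keeps the exponential in Eq. (2) bounded. Each interval then contributes $O(h^2\log(1/h))$, and the sum over $O(1/h)$ intervals tends to zero. Appendix B gives the proof for arbitrary grids.

## 5 CONCLUSION

Mixed-power laws with nearby indices are nearly deterministic multiples of one stable vector. This reduces the functional limit of A-DLPM to an inequality for a scalar random variable. The same inequality measures how closely the discrete chain can follow its limit.

## REFERENCES

Anonymous. Tail-index annealing for long-tailed diffusion models. Submission to ICLR 2027, 2026.

Patrick Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

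Kenneth J. Falconer and Lining Liu. Multistable processes and localizability. *Stochastic Models*, 28(3):503–526, 2012.

Xiequan Fan and Jacques Lévy Véhel. Multistable Lévy motions and their continuous approximations. arXiv:1503.06623, 2015.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

Nicolas Fournier. Simulation and approximation of Lévy-driven stochastic differential equations. *ESAIM: Probability and Statistics*, 15, 2011. arXiv:0901.3082.

Jorge González Cázares, David Kramer-Bang, and Aleksandar Mijatović. Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609, 2024.

Jean Jacod and Albert N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

Yuling Jiao, Lican Kang, Jerry Zhijian Yang, Cheng Yuan, and Ruizhe Zhang. Annealed Lévy diffusion via Gaussian surrogate reverse dynamics. arXiv:2610.19692, 2026.

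Victor Korolev and Alexander Zeifman. Multivariate scale-mixed stable distributions and related limit theorems. arXiv:1912.02108, 2019.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Gennady Samorodnitsky and Murad S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

Ken-iti Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

Dario Shariatian, Umut Simsekli, and Alain Durmus. Denoising Lévy probabilistic models. In *International Conference on Learning Representations*, 2025.

Gordon Simons and William Stout. A weak invariance principle with applications to domains of attraction. *Annals of Probability*, 6(2):294–315, 1978.

Ward Whitt. *Stochastic-Process Limits*. Springer, 2002.

Eun Bi Yoon, Keehun Park, Sungwoong Kim, and Sungbin Lim. Score-based generative models with Lévy processes. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

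## APPENDIX

The proofs are divided into three parts.

- Appendix A states the standard facts we use and proves Lemma 1 and Proposition 2.
- Appendix B constructs the limit process and proves Theorem 4.
- Appendix C recovers the single-time spectral results in the same notation. It is not needed for Theorem 4.

## A STANDARD FACTS AND THE STABLE SCALE COUPLING

Beyond basic properties of characteristic functions and weak convergence, we use four textbook facts.

**(F1) Laplace transforms.** For $0<\theta\le1$, the function $e^{-\lambda^\theta}$ is the Laplace transform of a probability law on $[0,\infty)$. A pointwise limit of Laplace transforms of probability laws on $[0,\infty)$ is again such a transform, provided it tends to 1 as $\lambda\downarrow0$ (Feller, 1971, Sections XIII.1 and XIII.6).

**(F2) Additive processes.** Suppose laws $P_{s,t}$, $0\le s\le t$, satisfy $P_{r,s}*P_{s,t}=P_{r,t}$ and $P_{s,s}=\delta_0$, and tend weakly to $\delta_0$ as $s\uparrow t$ or $t\downarrow s$. Then they are the increment laws of a càdlàg process that starts at zero and has independent increments (Sato, 1999, Theorems 9.7(ii) and 11.5). The statement transfers to $[0,T)$ by a change of time, and to $[0,T]$ by adding zero increments after $T$.

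**(F3) Lévy's inequality.** The partial sums $D_k$ of independent symmetric random vectors satisfy $\Pr(\max_{k\le N}\|D_k\|>x)\le2\Pr(\|D_N\|>x)$ (Ledoux & Talagrand, 1991, Proposition 2.3).

**(F4) Càdlàg paths.** For a càdlàg path on $[0,\tau]$ and $\eta>0$, there are times $0=s_0<\dots<s_p=\tau$ such that the path oscillates by at most $\eta$ on each $[s_{i-1},s_i)$ (Billingsley, 1999, Section 12, Lemma 1, applied to each coordinate).

*Proof of Lemma 1.* If $\mu=\sum_jc_j\delta_{a_j}$ has finite support, take $A=\sum_jc_j^{b/a_j}A_j$, where the $A_j$ are independent with Laplace transforms $\exp\{-\lambda^{a_j/b}\}$. For general $\mu$, round each index up to a multiple of $b/n$ and let $n\to\infty$. By bounded convergence, the transforms converge to the right side of Eq. (1), which tends to 1 as $\lambda\downarrow0$. Thus (F1) supplies $A$. Conditioning on $A$ gives

$$\mathbb Ee^{i\langle u,A^{1/b}S\rangle}=\mathbb Ee^{-\|u\|^bA}=e^{-\Psi_\mu(\|u\|)}.\qquad\square$$

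*Proof of Proposition 2.* Let $A,A'$ be the scales of Lemma 1 for $\mu,\mu'$, and let $S\sim\mathcal S_b$, all three independent. Set

$$\zeta:=A^{1/b}S,\qquad\zeta':=(A')^{1/b}S.$$

Conditioning on the scales gives $\varphi(u)=\mathbb E\exp\{-|A^{1/b}-(A')^{1/b}|^b\|u\|^b\}\in[0,1]$.

The function $f(x):=1-e^{-|x|}$ is subadditive, is at most $|x|$, and satisfies $f(cx)\le\max(1,c)f(x)$ for $c\ge0$. Since $b\ge1$, we also have $|A^{1/b}-(A')^{1/b}|^b\le|A-A'|$. Therefore

$$\begin{aligned}1-\varphi(u)&\le(1+\|u\|^2)\,\mathbb Ef(A-A')\\&\le(1+\|u\|^2)\big(|m-m'|+\mathbb Ef(m-A)+\mathbb Ef(m'-A')\big).\end{aligned}\tag{4}$$

Put $W:=e^{m-A}$. Eq. (1) gives $\mathbb EW=1$ and, for $\lambda\ge1$,

$$\log\mathbb EW^\lambda=\int\lambda\big(1-e^{-(1-a/b)\log\lambda}\big)\mu(\mathrm da)\le m\varepsilon\lambda\log\lambda,$$

because $1-a/b\le\varepsilon$. Now $f(x)\le|e^x-1|$ for all real $x$, and Bernoulli's inequality gives $(W-1)^+\le W^\lambda/\lambda$. Using $\mathbb EW=1$, we obtain

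$$\mathbb Ef(m-A)\le\mathbb E|W-1|=2\,\mathbb E(W-1)^+\le\frac2\lambda\,e^{m\varepsilon\lambda\log\lambda}.$$

Substituting this bound and its counterpart for $A'$ into Eq. (4) proves Eq. (2). $\square$

## B PROOF OF THE CONTINUOUS-TIME LIMIT

### B.1 The limit process and its drift

*Proof of existence and of Theorem 4(ii)–(iii).* The right side of Eq. (3) is the characteristic function of a mixed-power law. Its index measure is the image under $\alpha$ of $\beta(r)\mathrm dr$ on $[s,t]$. The exponents add over adjacent intervals and vanish as an interval shrinks, so (F2) gives $L$.

Let $g(t):=\exp\int_0^t\kappa(r)\mathrm dr$ and $M_t:=\int_0^tg\,\mathrm dL$, so that $Y_t=M_t/g(t)$. As usual, the integral is the limit in probability of integrals of step functions approximating $g$. Here the limit even exists pathwise. Along partitions $(r_j)$ of $[0,t]$ with vanishing mesh, summation by parts gives

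$$\sum_jg(r_j)(L_{r_j}-L_{r_{j-1}})=g(t)L_t-\sum_j\big(g(r_j)-g(r_{j-1})\big)L_{r_{j-1}}.$$

A càdlàg path is bounded on $[0,t]$ and continuous off a countable set. Since $g'=\kappa g$, bounded convergence yields

$$M_t=g(t)L_t-\int_0^t\kappa(r)g(r)L_r\,\mathrm dr.\tag{5}$$

Thus $M$ and $Y$ are càdlàg. Each increment $M_t-M_s$ is a limit of the same sums over $[s,t]$. Hence $M$ has independent increments, and Eq. (3) gives

$$\mathbb Ee^{i\langle u,M_t-M_s\rangle}=\exp\Big\{-\int_s^t\beta(r)g(r)^{\alpha(r)}\|u\|^{\alpha(r)}\mathrm dr\Big\}.\tag{6}$$

In particular, $M$ and $Y$ are continuous in probability. Taking $s=0$ and replacing $u$ by $u/g(t)$ proves (ii).

By Eq. (5), the function $V_t:=L_t-Y_t=g(t)^{-1}\int_0^t\kappa gL\,\mathrm dr$ is locally absolutely continuous, with $V'=\kappa L-\kappa V=\kappa Y$ almost everywhere. So $\mathrm dY_t=-\kappa(t)Y_t\,\mathrm dt+\mathrm dL_t$. For $c:=q^{1/\alpha}$, it follows that

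$$\mathrm dX_t=-\kappa X_t\,\mathrm dt+(c'+\kappa c)X_0\,\mathrm dt+\mathrm dL_t,\qquad c'+\kappa c=-c\,\frac{\alpha'}{\alpha^2}\log q.$$

Replacing $X_t$ by $X_{t-}$ changes the drift at only countably many times, which proves (iii). $\square$

### B.2 Sampling a càdlàg path

The $J_1$ topology is induced by the metric

$$d_{J_1}(x,y):=\inf_\ell\max\{\|\ell-\mathrm{id}\|_\infty,\ \|x\circ\ell-y\|_\infty\},$$

where $\ell$ ranges over the increasing homeomorphisms of $[0,\tau]$. In particular, $d_{J_1}(x,y)\le\|x-y\|_\infty$. The only other property we need is the following classical one.

**Lemma 5** (Grid sampling)**.** *For every càdlàg $x$ on $[0,\tau]$, we have $d_{J_1}(x\circ\rho_n,x)\to0$.*

*Proof.* Fix $\eta>0$, choose the $s_i$ from (F4), and suppose $h<\min_i(s_i-s_{i-1})$. Let $s_i^+$ be the first grid point at or after $s_i$. Linear interpolation of $\ell(s_i):=s_i^+$ gives an increasing homeomorphism with $\|\ell-\mathrm{id}\|_\infty\le h$. If $t\in[s_{i-1},s_i)$, then $\rho_n(\ell(t))$ is a grid point of $[s_{i-1}^+,s_i^+)$, so it also lies in $[s_{i-1},s_i)$. Moreover, $\rho_n(\ell(\tau))=\tau$. Hence $d_{J_1}(x\circ\rho_n,x)\le\max(h,\eta)$. $\square$

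### B.3 Coupling the two residuals

*Proof of Theorem 4(iv) and (i).* Write $I_k:=[t_{k-1},t_k]$, $h_k:=t_k-t_{k-1}$, and $B_k:=\int_{I_k}\beta(s)\mathrm ds$. Take $n$ large enough that $h\le1/e$, and put $\delta:=h\log(1/h)$. On $[0,\tau]$, the function $\beta$ is bounded and $\alpha$ is Lipschitz. Constants $C$ depend only on the schedules, $\tau$, and $d$.

**Step 1. Write both residuals as sums.** We have $\gamma_k=e^{-B_k/\alpha_k}$ and $\sigma_k^{\alpha_k}=1-e^{-B_k}$. With $g_k:=\exp\sum_{j\le k}B_j/\alpha_j$,

$$Y^{(n)}_{t_k}=\frac1{g_k}\sum_{j\le k}g_j\xi_j,\qquad Y_{t_k}=\frac1{g(t_k)}\sum_{j\le k}(M_{t_j}-M_{t_{j-1}}).\tag{7}$$

Each sum has independent mixed-power terms. By the definition of $\xi_k$ and Eq. (6), the index measures of the two $k$th terms are supported in $\alpha(I_k)$, an interval of length at most $Ch_k$. Their masses are

$$m_k=(1-e^{-B_k})\,g_k^{\alpha_k},\qquad m_k'=\int_{I_k}\beta(s)g(s)^{\alpha(s)}\mathrm ds.$$

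Both $g_k$ and $g(s)$ lie in $[1,C]$. Since $|1/\alpha_j-1/\alpha|\le Ch$ on each $I_j$, comparing logarithms gives $|g_k-g(s)|\le Ch$ for $s\in I_k$. Hence $|g_k^{\alpha_k}-g(s)^{\alpha(s)}|\le Ch$ there as well. Together with $|1-e^{-B_k}-B_k|\le B_k^2$ and $B_k\le Ch_k$, this gives

$$m_k,\ m_k'\le Ch_k,\qquad|m_k-m_k'|\le Chh_k.$$

**Step 2. Couple the terms.** Couple the two $k$th terms by Proposition 2 with $[b-\varepsilon,b]=\alpha(I_k)$, independently for different $k$. Call the resulting pair $(\zeta_k,\zeta_k')$, and let $\varphi_k$ be the characteristic function of its difference.

Choose $1/\lambda=h_k^2\log(1/h_k)$. Then $1\le\lambda\le h_k^{-2}$, so $h_k^2\lambda\log\lambda\le2$ and the exponential in Eq. (2) is at most $C$. Also $1/\lambda\le\delta h_k$, because $x\log(1/x)$ increases on $(0,1/e]$. Thus

$$1-\varphi_k(u)\le C(1+\|u\|^2)\,\delta h_k.$$

**Step 3. Add the errors.** Let $D_k:=\sum_{j\le k}(\zeta_j-\zeta_j')$. Since $0\le\varphi_k\le1$,

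$$1-\mathbb Ee^{i\langle u,D_N\rangle}\le\sum_k\big(1-\varphi_k(u)\big)\le C(1+\|u\|^2)\,\delta.$$

For $x>0$, averaging over $u\sim\mathcal N(0,x^{-2}I_d)$ gives

$$\mathbb E\big[1-e^{-\|D_N\|^2/(2x^2)}\big]\le C(1+x^{-2})\,\delta.$$

The differences $\zeta_k-\zeta_k'$ are symmetric because the $\varphi_k$ are real. Markov's inequality and (F3) therefore yield

$$\Pr\Big(\max_k\|D_k\|>x\Big)\le C(1+x^{-2})\,\delta.$$

Taking $x$ to be a large multiple of $\sqrt\delta$ shows that $\max_k\|D_k\|=O_{\mathbb P}(\sqrt\delta)$.

**Step 4. Return to the paths.** Let $U^{(n)}$ and $\widetilde U^{(n)}$ be the right-continuous step processes whose values at $t_k$ are $g_k^{-1}\sum_{j\le k}\zeta_j$ and $g(t_k)^{-1}\sum_{j\le k}\zeta_j'$. By Eq. (7), they have the laws of $Y^{(n)}$ and $Y\circ\rho_n$. Moreover,

$$U^{(n)}_{t_k}-\widetilde U^{(n)}_{t_k}=\frac{D_k}{g_k}+\frac{g(t_k)-g_k}{g_k}\,\widetilde U^{(n)}_{t_k}.$$

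The norm $\|\widetilde U^{(n)}\|_\infty$ is stochastically dominated by the finite random variable $\sup_{t\le\tau}\|Y_t\|$. Hence

$$\|U^{(n)}-\widetilde U^{(n)}\|_\infty\le\max_k\|D_k\|+Ch\|\widetilde U^{(n)}\|_\infty=O_{\mathbb P}(\sqrt\delta),\tag{8}$$

which proves (iv).

Let $F$ be bounded and Lipschitz for $d_{J_1}$. Eq. (8) gives $\mathbb EF(Y^{(n)})-\mathbb EF(Y\circ\rho_n)\to0$. Lemma 5 and bounded convergence give $\mathbb EF(Y\circ\rho_n)\to\mathbb EF(Y)$. Thus $Y^{(n)}\Rightarrow Y$.

Both limits also hold when $F$ is a bounded Lipschitz function of the values at finitely many times. The first again follows from Eq. (8), and the second from continuity of $Y$ in probability. This proves (i). $\square$

**Scope of the argument.** The coupling uses $\alpha\ge1$ in Proposition 2 and the Lipschitz continuity of $\alpha$ in Step 1. Assumption 3 provides both. The tightness method of Fan & Lévy Véhel (2015) also handles discontinuous schedules and indices below 1, which we do not treat. The rate in (iv) concerns grid values, and we do not claim that it is optimal. As in the original theorem, the time $T$ is excluded when $q(T)=0$.

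## C THE MIXED-POWER SPECTRUM

For completeness, we restate the single-time calculation of Anonymous (2026) in terms of index measures.

**Proposition 6** (Spectral curvature)**.** *Let $\mu\ne0$ be a finite measure on $(0,2]$, and set $\pi_r(\mathrm da):=r^a\mu(\mathrm da)/\Psi_\mu(r)$ for $r>0$. The first two derivatives of $\log\Psi_\mu(r)$ with respect to $\log r$ are the mean and variance of $\pi_r$. Unless $\mu$ is concentrated at one point, the second derivative is strictly positive and $\Psi_\mu$ is not of the form $Cr^\alpha$.*

*Proof.* Differentiate $\log\int e^{as}\mu(\mathrm da)$ twice in $s=\log r$, which is permitted because $a$ is bounded. Since $\pi_r$ and $\mu$ have the same null sets, the variance vanishes exactly when $\mu$ is concentrated at one point. For a single power, the second derivative is zero. $\square$

The discrete residual is a sum $\sum_jw_jS_j$ with weights $w_j\ge0$ and independent $S_j\sim\mathcal S_{\alpha_j}$. Multiplying characteristic functions shows that its index measure is $\sum_jw_j^{\alpha_j}\delta_{\alpha_j}$. For this measure, Proposition 6 gives Theorems 1 and 2 of Anonymous (2026). For the index measure of $Y_t$ determined by Theorem 4(ii), it gives their Corollary 14.
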